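# Discounted Online Convex Optimization: Sharp Gaussian Tails and Uniform Regret Across All Discount Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online convex optimization with gradient bound $G$ and diameter $D$, a learner that knows the discount factor $\lambda$ has discounted regret of order $GD\sigma_\lambda$, where $\sigma_\lambda=(1-\lambda^2)^{-1/2}$. Yang, Yang and Zhang (2025) showed that not knowing $\lambda$ costs at most a factor $O(\sqrt{\log T})$. We determine how large this cost is and how often it must be paid. For every $\lambda$, the regret of our algorithm exceeds $GD\sigma_\lambda(x+O(1))$ in at most an $e^{-x^2/2}$ fraction of the rounds. In no round $t\ge 1/(1-\lambda)$ does it exceed $GD\sigma_\lambda(\sqrt{\ln(t(1-\lambda))}+O(1))$. In a typical round, the cost of covering all $\lambda$ at once is only $\sqrt{2\ln\ln T}+O(1)$. We prove lower bounds with the same leading constants for all three statements. The same algorithm also handles every sequence of time-varying discount factors simultaneously, at the optimal cost $O(\sqrt{\log T})$, where the known reduction to strongly adaptive regret gives $O(\log T)$.

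## 1 Introduction

In online convex optimization (OCO), a learner picks a point $\mathbf w_t$ from a convex set $\mathcal W\subseteq\mathbb R^d$ in each round $t\in[T]$, after which a convex loss $f_t$ is revealed (Zinkevich, 2003). Static regret counts all rounds equally. When the environment drifts, it is more informative to weight each round by its age. A *discount sequence* is a sequence $1=\beta_0\ge\beta_1\ge\dots\ge0$, and the discounted regret in round $t$ is

$$
R_t(\beta)=\max_{\mathbf w\in\mathcal W}\sum_{s=1}^t\beta_{t-s}\big(f_s(\mathbf w_s)-f_s(\mathbf w)\big).
$$

Time-varying discount factors $\lambda_1,\lambda_2,\ldots\in[0,1]$ correspond to $\beta_{t-s}=\lambda_s\cdots\lambda_{t-1}$. For a constant factor, $\beta_i=\lambda^i$, we write $R_t(\lambda)$. Define

$$
\sigma_t(\beta)=\Big(\sum_{i<t}\beta_i^2\Big)^{1/2},\qquad \sigma_\lambda=\frac1{\sqrt{1-\lambda^2}},\qquad n_\lambda=\frac1{1-\lambda}.
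$$

If the weights are known, the minimax regret has order $GD\sigma_t(\beta)$. For a constant factor this is at most $GD\sigma_\lambda$.

Zhang, Bombara and Yang (2024) studied known time-varying factors and asked whether a learner can adapt to an unknown discount. For constant factors, Yang, Yang and Zhang (2025, Theorem 3) showed that it can. Smoothed online gradient descent (SOGD) has a bound with leading term $8GD\sqrt{n_\lambda\log T}$ for all windows $n_\lambda$ between $\Theta(\log T)$ and $T$. The same authors later showed that interval regret bounds transfer to discounted regret (Yang, Yang and Zhang, 2026). Combined with the interval bound of Aggarwal (2026), this gives $O\big(GD\sqrt{n_\lambda\ln(eT/n_\lambda)}\big)$, the best earlier bound we know of.

These results charge the logarithm in every round, and they lose a further factor for general discount sequences. We therefore ask: *exactly how much does an unknown discount cost, in how many rounds is that cost incurred, and does the guarantee survive when the discount factor varies with time?*

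### 1.1 Technical Challenge

SOGD chains one combiner per time scale. A combiner that keeps the regret at scale $n$ below $x\sqrt n$ leaks about $e^{-\Theta(x^2)}/\sqrt n$ per round, and all longer windows pay for the leak. A fixed threshold $x$ must therefore be of order $\sqrt{\log(T/n)}$. Lower thresholds have to be financed in another way. Moreover, a sharp constant requires many thresholds and discount factors per scale, and their errors would accumulate if each had its own link in the chain.

The interval reduction has a different weakness. It adds worst-case bounds over all window lengths, as though they could all be attained in the same round. For $\beta_i=(i+1)^{-1/2}$ this gives order $\log^{3/2}T$, while $\sigma_T(\beta)$ has order $\sqrt{\log T}$. To do better, the different scales have to be controlled jointly.

### 1.2 Our Solution and Contributions

We keep the chain and redesign its links. Each link contains a family of bettors, called *guards*, whose bets are added and truncated together. A guard raises its stake when its threshold is crossed and pays for the increase out of its winnings, so crossings are rare. Each link also contains a *relay*, which passes part of its stake to the next shorter scale. Large regret at long scales then makes the short scales react sooner.

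The table gives the resulting bounds in units of $GD\sigma_\lambda$, or $GD\sigma_t(\beta)$ in the last row. One deterministic algorithm attains all of them. The conditions for the lower bounds are stated in Theorem 5.

| Rounds | Discounts | Earlier | This paper | Lower bound |
|---|---|---|---|---|
| all | all $\lambda$ | $O(\sqrt{\ln(eT/n_\lambda)})$ | $\sqrt{\ln_+(t/n_\lambda)}+43$ | $\sqrt{\ln(T/n_\lambda)}-O(1)$ |
| all but a $\delta$ fraction | each $\lambda$ | as above | $\sqrt{2\ln(1/\delta)}+41$ | $\sqrt{2\ln(1/\delta)}-10$ |
| all but a $\delta$ fraction | all $\lambda$ at once | as above | $\sqrt{2\ln(\ln(en_\lambda)/\delta)}+43$ | $\sqrt{2\ln\ln T}-10$ for some $\lambda$ |
| all | all $\beta$ | $O(\ln T)$ | $77\sqrt{\ln(et/\sigma_t(\beta)^2)}$ | $\sqrt{\ln T}/24$ for some $\beta$ |

**Clarification.** The *order* in the first row already follows from the two 2026 papers above. Our contribution in that row is the exact leading constant. The chain, conservative updating and interpolation between discount factors come from Kapralov and Panigrahy (2010). They were applied to gradient descent experts by Zhang et al. (2022) and by Yang, Yang and Zhang (2025). The self-financing guards and the relays are the new components.

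**Organization.** Section 2 gives the assumptions and background. Section 3 states the algorithm and the theorems, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries and Related Works

### 2.1 Preliminaries

**Assumption 1.** Each $f_t$ is convex on the closed convex set $\mathcal W$.

**Assumption 2.** $\|\nabla f_t(\mathbf w)\|\le G$ for all $t$ and all $\mathbf w\in\mathcal W$.

**Assumption 3.** $\|\mathbf w-\mathbf w'\|\le D$ for all $\mathbf w,\mathbf w'\in\mathcal W$.

We take $T\ge2$, and write $x_+=\max\{x,0\}$, $\ln_+x=(\ln x)_+$, and $\Pi$ for Euclidean projection. Note that $n_\lambda/2\le\sigma_\lambda^2\le n_\lambda$. We group discount factors into the bands

$$
\Lambda_k=\{\lambda\in[0,1):4^k\le n_\lambda<4^{k+1}\},\qquad k=0,1,\ldots
$$

### 2.2 Discounted Online Learning

Discounting in prediction with expert advice was studied by Cesa-Bianchi and Lugosi (2006), Freund and Hsu (2008), and Chernov and Zhdanov (2010). Strongly adaptive algorithms bound the regret on every interval of length $\tau$ by a function $\psi(\tau)$ (Daniely et al., 2015; Jun et al., 2017). Yang, Yang and Zhang (2026) prove that such algorithms satisfy

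$$
R_T(\beta)\le\sum_{\tau=1}^T(\beta_{\tau-1}-\beta_\tau)\psi(\tau),\qquad\text{with }\beta_T\text{ set to }0. \tag{1}
$$

Aggarwal (2026) attains $\psi(\tau)=O(GD\sqrt{\tau\ln(eT/\tau)})$. That paper also proves a change-of-measure lower bound for noisy gradients, for learners with optimal full-horizon regret. Our lower bounds use a similar hypothesis, but concern exact gradients and identify the constants.

For bit prediction, Panigrahy and Popat (2013) remove the logarithm from the *sum* of the regrets over a partition into intervals. Negative terms can cancel positive ones in such a sum, so it does not directly bound how often the regret is large.

### 2.3 Discounted-Normal-Predictor

The Discounted-Normal-Predictor of Kapralov and Panigrahy (2010) maps a discounted sum of past bits to a confidence. Its conservative variant ignores a favorable bit when the confidence is already saturated. Daniely and Mansour (2019) and Zhang et al. (2022) extended its analysis to switching costs. The underlying trade-off between regret to one expert and loss against a baseline goes back to Even-Dar et al. (2008).

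We also use potentials of the form $e^{cz^2}$ (Chaudhuri et al., 2009), discrete derivatives as bets (Cover, 1965), and the wealth viewpoint of coin betting (Orabona and Pál, 2016). Passing weight between experts is the idea behind Fixed-Share (Herbster and Warmuth, 1998). Our proofs do not invoke results from these papers.

## 3 Main Results

### 3.1 Online Gradient Descent with Guards and Relays

Let $K=\lceil\log_4T\rceil$, $J=\max\{4,\lceil\sqrt{\ln T}\rceil\}$ and $\eta_k=2^{-k}$. Each level $k\in[K]$ has a gradient descent expert $\mathbf u^k_t$, a set of guards and one relay.

**Guards.** For a *height* $j\in\{4,\dots,J\}$ and $0\le i\le3j$, put

$$
\rho_{j,i}=1-\frac1{4^k(1+i/j)}.
$$

Level $k$ has one guard for each pair $(j,i)$ with $i<3j$. We write $\sum_{\mathcal G_k}$ for a sum over these guards and suppress their indices. A guard has the parameters

$$
\rho=\rho_{j,i},\quad\sigma=\sigma_\rho,\quad\varepsilon=\frac1{j\sigma^2},\quad c=\frac{1-1/j}{\sigma^2},\quad\alpha=\varepsilon e^{-j^2/2-2j},
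$$

and the functions

$$
U(z)=\exp\Big(\frac c2\big(z^2-(j+4)^2\sigma^2\big)\Big),\qquad\Delta(z)=\frac{U(\rho z+1)-U(\rho z-1)}2 .
$$

Its state consists of a deviation $z_t\ge0$ and a stake $q_t>0$. Note that $\Delta(z)\ge0$ for $z\ge0$.

**Relays.** The relay of level $k$ has a position $p_t^k\in[0,1]$ and its own stake $N_t^k>0$. Its total stake is

$$
M_t^k=N_t^k+\tfrac18M_t^{k+1},\qquad M_t^{K+1}=0 .
$$

**Algorithm 1.** Fix $\mathbf w_0\in\mathcal W$. Initialize $\mathbf u_1^k=\mathbf w_0$, $z_0=0$, $q_0=1$, $p_0^k=0$ and $N_0^k=1$. In round $t=1,\dots,T$:

1. Every guard of every level $k$ sets
$$
q_t=q_{t-1}\max\{1,U(z_{t-1})\}^{\varepsilon/2}\exp\big(-\alpha\,\mathbb I[t>4^ke^{j^2}]\big). \tag{2}
$$
2. Set $\mathbf v_t^{K+1}=\mathbf w_0$. For $k=K,\dots,1$, set
$$
P_t^k=2^k\sum_{\mathcal G_k}q_t\Delta(z_{t-1})+M_{t-1}^kp_{t-1}^k,\qquad\omega_t^k=\min\{P_t^k,1\},
$$
$$
\mathbf v_t^k=(1-\omega_t^k)\mathbf v_t^{k+1}+\omega_t^k\mathbf u_t^k .
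$$
3. Play $\mathbf w_t=\mathbf v_t^1$ and observe $\mathbf g_t=\nabla f_t(\mathbf w_t)$.
4. At every level, compute the bit and its conservative version,
$$
b_t^k=\frac{\langle\mathbf g_t,\mathbf v_t^{k+1}-\mathbf u_t^k\rangle}{GD}\in[-1,1],\qquad
\tilde b_t^k=\begin{cases}b_t^k,&P_t^k\le1,\\ \min\{b_t^k,0\},&P_t^k>1.\end{cases}
$$
5. At every level, let $\hat p=p_{t-1}^k+\eta_k\tilde b_t^k$ and update
$$
\mathbf u_{t+1}^k=\Pi_{\mathcal W}\big[\mathbf u_t^k-\eta_k\tfrac DG\mathbf g_t\big],\qquad z_t=(\rho z_{t-1}+\tilde b_t^k)_+,
$$
$$
p_t^k=\Pi_{[0,1]}[\hat p],\qquad N_t^k=(1-2\eta_k^2)\big(N_{t-1}^k+M_{t-1}^k(\hat p-1)_+\big).
$$

A round uses one gradient, $K$ projections and $O(d\log T+\log^2T)$ further operations. The horizon enters only through $K$ and $J$.

Our first theorem bounds the regret of the whole chain by the conservative bits of any single level.

**Theorem 1.** *Under Assumptions 1–3, for every $k\in[K]$ and $\mathbf w\in\mathcal W$ there are $\Phi_0,\dots,\Phi_T\in[0,14\cdot2^k]$ such that, for all $t\in[T]$,*

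$$
\frac{f_t(\mathbf w_t)-f_t(\mathbf w)}{GD}\le\tilde b_t^k+\Phi_{t-1}-\Phi_t+2\eta_k+\frac1{\sqrt t}.
$$

**Remark.** The bit has coefficient one, and the remaining terms do not grow with the number of guards. This is what makes sharp constants possible.

### 3.2 Sharp Regret for All Discount Factors

**Theorem 2.** *Under Assumptions 1–3, for every $0\le k\le K$, $m\in[T]$ and $x\ge0$, Algorithm 1 satisfies*

$$
\#\big\{t\le m:\ R_t(\lambda)>GD\sigma_\lambda(x+41)\text{ for some }\lambda\in\Lambda_k\big\}\le
\begin{cases}0,&m\le4^ke^{x^2},\\ me^{-x^2/2},&\text{otherwise.}\end{cases}
$$

**Corollary 3.** *Let $\lambda$ range over $[0,1-1/T]$, and let $m\in[T]$.*

*(a) For every $t\in[T]$ and every $\lambda$,*
$$
R_t(\lambda)\le\frac{GD}{\sqrt{1-\lambda^2}}\Big(\sqrt{\ln_+\big(t(1-\lambda)\big)}+43\Big).
$$

*(b) For every $\lambda$, we have $\frac1m\sum_{t\le m}R_t(\lambda)_+\le43\,GD\sigma_\lambda$.*

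*(c) For every $\delta\in(0,1)$, all but at most $\delta m$ rounds $t\le m$ satisfy, for all $\lambda$ simultaneously,*
$$
R_t(\lambda)\le GD\sigma_\lambda\Big(\sqrt{2\ln\frac{\ln(en_\lambda)}\delta}+43\Big).
$$

**Remark.** Part (a) replaces the leading factor $8\sqrt{(1+\lambda)\log T}$ of SOGD by $\sqrt{\ln_+(t(1-\lambda))}$ and needs no minimal window. Part (b) shows that, on average over time, an unknown $\lambda$ costs only a constant factor, even without credit for negative regret. Part (c) is a law of the iterated logarithm over discount factors.

### 3.3 Uniform Regret Across All Discount Sequences

**Theorem 4.** *Under Assumptions 1–3, for every $t\in[T]$ and every discount sequence $\beta$, Algorithm 1 satisfies*

$$
R_t(\beta)\le77\,GD\,\sigma_t(\beta)\sqrt{\ln\frac{et}{\sigma_t(\beta)^2}} .
$$

**Remark.** The discount factors may change in every round, and may be chosen after all losses are known. For $\beta_i=(i+1)^{-1/2}$ the bound is $O(GD\log T)$, whereas the right side of (1) is $\Theta(GD\log^{3/2}T)$ with the $\psi$ of Aggarwal (2026). Sliding windows are also discount sequences, so Algorithm 1 satisfies that interval bound as well.

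### 3.4 Lower Bounds

Our lower bounds apply to any learner that also serves the longest window. Call a learner *$B$-consistent*, where $B\ge1$, if for some $\lambda_0\in[1-1/T,1]$ it guarantees $R_T(\lambda_0)\le B\,GD\sqrt T$ on all loss sequences. Algorithm 1 is $43$-consistent, and SOGD is $O(\sqrt{\log T})$-consistent.

**Theorem 5.** *Let $\mathcal W$ have diameter exactly $D$, and consider a deterministic $B$-consistent learner.*

*(a) Suppose $x\ge6$, $4x^3\le n_\lambda$ and $x^2\le\ln\frac T{B^2n_\lambda}$. Then, for some sequence of linear losses, more than $Te^{-x^2/2}$ rounds satisfy*
$$
R_t(\lambda)\ge GD\sigma_\lambda(x-10).
$$

*(b) Suppose $B\le T^{1/8}$ and let $T\to\infty$. Then, for some sequence of linear losses, in $(1-o(1))T$ rounds $t$ there exist $\lambda\le1-1/T$ and a discount sequence $\beta$ with*
$$
R_t(\lambda)\ge GD\sigma_\lambda\big(\sqrt{2\ln\ln T}-10\big),\qquad R_t(\beta)\ge\tfrac1{24}GD\,\sigma_t(\beta)\sqrt{\ln T}.
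$$

**Remark.** Let $B$ be a constant that is at least $43$, and let $n_\lambda\ge4\ln^{3/2}T$. By Theorem 2 and Theorem 5(a), the best bound that can hold outside a $\delta$ fraction of the rounds is

$$
GD\sigma_\lambda\Big(\min\Big\{\sqrt{2\ln(1/\delta)},\ \sqrt{\ln(T/n_\lambda)}\Big\}\pm O(1)\Big),
$$

whenever the minimum exceeds a sufficiently large constant. This includes $\delta=0$. Part (b) shows that constant and time-varying factors have different prices in typical rounds, namely $\sqrt{2\ln\ln T}$ and $\Theta(\sqrt{\ln T})$.

The theorem concerns guarantees that hold across rounds, as those of SOGD and Algorithm 1 do. It makes no claim about a single round announced in advance. Since the losses are linear, it also applies to the expected regret of a randomized learner, by passing to its mean decisions.

## 4 Analysis

We rescale so that $G=D=1$. The three lemmas used below are proved in Sections 4.5–4.7.

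### 4.1 Proof of Theorem 1

We need one lemma for the guards and one for the relays.

**Lemma 1.** *For every level $k$ and every $0\le t\le T$, each guard has $q_t\le e$, and $\sum_{\mathcal G_k}q_tU(z_t)\le e$. Moreover,*
$$
S_t^k:=2^k\sum_{\mathcal G_k}q_t\big(e^{-j}+U(z_t)\big)\in[0,4\cdot2^k],
$$
*and for $t\ge1$ there are $\kappa_t^k\ge0$ with $\sum_k\kappa_t^k\le1/\sqrt t$ such that*
$$
S_t^k-S_{t-1}^k\le\tilde b_t^k\,2^k\sum_{\mathcal G_k}q_t\Delta(z_{t-1})+\kappa_t^k. \tag{3}
$$

**Lemma 2.** *For every level $k$ and every $0\le t\le T$, we have $0<M_t^k\le16/7$. Define*
$$
V_t^k=2^{k-1}\Big(M_t^k\big(1+(p_t^k)^2\big)-\tfrac14M_t^{k+1}\Big),\qquad y_t^k=\ln M_t^k+p_t^k .
$$
*Then $2^{-k}V_t^k\in[-\frac17,\frac{16}7]$, and for $t\ge1$,*
$$
V_t^k-V_{t-1}^k\le\tilde b_t^kM_{t-1}^kp_{t-1}^k-\tfrac12\eta_kM_{t-1}^k+\tfrac12\eta_{k+1}M_{t-1}^{k+1}, \tag{4}
$$
$$
\eta_k\tilde b_t^k\le y_t^k-y_{t-1}^k+4\eta_k^2. \tag{5}
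$$
*Furthermore,*
$$
-3\eta_k^2t\le y_t^k\le2,\qquad y_t^{k+1}\le y_t^k+4\quad(k<K). \tag{6}
$$

At every level and in every round,

$$
\omega b\ge P\tilde b+(b-\tilde b)\qquad\text{and}\qquad b-\tilde b\ge0 .
$$

The first inequality is an equality if $P\le1$, and also if $P>1$ and $b>0$. In the remaining case it reads $b\ge Pb$, which holds because $b\le0$ and $P>1$.

Since $\langle\mathbf g_t,\mathbf v_t^l-\mathbf v_t^{l+1}\rangle=-\omega_t^lb_t^l$, it follows that

$$
\langle\mathbf g_t,\mathbf w_t-\mathbf u_t^k\rangle=b_t^k-\sum_{l\le k}\omega_t^lb_t^l\le\tilde b_t^k-\sum_{l\le k}P_t^l\tilde b_t^l. \tag{7}
$$

Let $\Psi_t=\sum_{l\le k}(S_t^l+V_t^l)$, and add (3) and (4) over $l\le k$. The last two terms of (4) telescope to at most $\frac12\eta_{k+1}M_{t-1}^{k+1}\le\eta_k$. Hence

$$
\Psi_t-\Psi_{t-1}\le\sum_{l\le k}P_t^l\tilde b_t^l+\eta_k+\frac1{\sqrt t}. \tag{8}
$$

Because projection is nonexpansive,

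$$
\langle\mathbf g_t,\mathbf u_t^k-\mathbf w\rangle\le2^{k-1}\big(\|\mathbf u_t^k-\mathbf w\|^2-\|\mathbf u_{t+1}^k-\mathbf w\|^2\big)+\frac{\eta_k}2. \tag{9}
$$

The sequence $\Psi_t+2^{k-1}\|\mathbf u_{t+1}^k-\mathbf w\|^2$ stays in an interval of length at most $2^{k+1}(4+\frac{17}7)+2^{k-1}<14\cdot2^k$. Let $\Phi_t$ be this sequence minus its minimum. The theorem follows from (7)–(9) and the convexity bound $f_t(\mathbf w_t)-f_t(\mathbf w)\le\langle\mathbf g_t,\mathbf w_t-\mathbf w\rangle$. ∎

### 4.2 Proof of Theorem 2 and Corollary 3

For $k=0$ we have $R_t(\lambda)\le n_\lambda<4\le4\sigma_\lambda$, so no round is counted. Let $k\ge1$ and $\lambda\in\Lambda_k$. Write $n=n_\lambda$, so that $2^k\le\sqrt n<2^{k+1}$.

**Reduction to the bits.** Sum Theorem 1 with weights $\lambda^{t-s}$.

- By summation by parts, the $\Phi$ terms contribute at most $14\cdot2^k\le14\sqrt n$.
- The terms $2\eta_k$ contribute at most $2\eta_kn\le4\sqrt n$.
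- Splitting at $s=n$ gives $\sum_s\lambda^{t-s}/\sqrt s\le3\sqrt n$.

Since $21\sqrt n\le30\sigma_\lambda$, we obtain

$$
R_t(\lambda)\le\sum_{s\le t}\lambda^{t-s}\tilde b_s^k+30\sigma_\lambda. \tag{10}
$$

**Interpolation.** Fix a height $j$, and take the guard $(j,i)$ with $\rho=\rho_{j,i}\le\lambda<\rho':=\rho_{j,i+1}$. Its deviation satisfies $z_0=0$, $z_s\ge0$ and $\tilde b_s^k\le z_s-\rho z_{s-1}$. Therefore

$$
\sum_{s\le t}\lambda^{t-s}\tilde b_s^k\le z_t+(\lambda-\rho)\sum_{s<t}\lambda^{t-1-s}z_s\le z_t+(\rho'-\rho)\sum_{s<t}(\rho')^{t-1-s}z_s. \tag{11}
$$

The coefficients in the last sum total at most $(\rho'-\rho)/(1-\rho')=1/(j+i)\le1/j$. Define

$$
h_s=\ln_+U(z_s),\qquad\bar h_t=h_t+(\rho'-\rho)\sum_{s<t}(\rho')^{t-1-s}h_s .
$$

If $z=(j+4+a)\sigma$ with $a\ge0$, then $\ln U(z)\ge\frac38\cdot2(j+4)a\ge6a$. Thus $z_s\le\sigma(j+4+h_s/6)$ for all $s$. We also have $\sigma\le\sigma_\lambda$ and $(1+1/j)(j+4)\le j+6$. So (10) and (11) give

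$$
R_t(\lambda)\le\sigma_\lambda\big(j+36+\bar h_t/6\big).
$$

Call round $t$ *$j$-bad* if $\bar h_t>6$ for at least one of the $3j$ guards of height $j$ at level $k$. In every other round,

$$
R_t(\lambda)\le(j+37)\sigma_\lambda\qquad\text{for all }\lambda\in\Lambda_k. \tag{12}
$$

**Counting bad rounds.** Suppose first that $m\le4^ke^{j^2}$. By (2), the guards of height $j$ have $q_t\ge1$ for $t\le m$. Lemma 1 then gives $h_t\le1$, so $\bar h_t\le5/4$. No round $t\le m$ is $j$-bad.

Now suppose that $m>4^ke^{j^2}$. Lemma 1 gives $q_me^{h_m}\le e$. Unrolling (2), we get

$$
\frac\varepsilon2\sum_{t\le m}h_t-\alpha m\le\ln q_m+\frac\varepsilon2h_m\le1 .
$$

Since $j\ge4$, we have $\sigma^2\le4^{k+1}\le4me^{-j^2}\le4me^{-j^2/2-2j}$. Hence

$$
\sum_{t\le m}h_t\le2j\sigma^2+2me^{-j^2/2-2j}\le(8j+2)e^{-2j}\,me^{-j^2/2}.
$$

Also $\sum_{t\le m}\bar h_t\le\frac54\sum_{t\le m}h_t$. The number of $j$-bad rounds up to $m$ is therefore at most

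$$
3j\cdot\frac16\cdot\frac54(8j+2)e^{-2j}\,me^{-j^2/2}\le me^{-j^2/2}.
$$

Given $x$, choose $j=\min\{J,\max\{4,\lceil x\rceil\}\}$, so that $j\le x+4$. By (12), every round counted in Theorem 2 is $j$-bad. If $j\ge x$, the two cases above prove the theorem. Otherwise $j=J$, and no round is $j$-bad because $4^ke^{J^2}\ge T$. ∎

**Proof of the corollary.** Every $\lambda\le1-1/T$ lies in a band $\Lambda_k$ with $k\le K$.

For (a), apply the theorem with $m=t$ and $x=\sqrt{\ln_+(t/4^k)}\le\sqrt{\ln_+(t/n_\lambda)}+2$.

For (b), integrate the tail bound and use $\int_0^\infty e^{-x^2/2}dx<2$.

For (c), the band $\Lambda_0$ needs no exceptional rounds. For $k\ge1$ take $x_k=\sqrt{2\ln(k/\delta)}+2$, and note that $k\le\ln(en_\lambda)$ on $\Lambda_k$. The total fraction of exceptional rounds is at most

$$
\sum_{k\ge1}e^{-x_k^2/2}\le\frac\delta{e^2}\sum_{k\ge1}\frac{e^{-2\sqrt{2\ln k}}}k\le\frac\delta{e^2}\Big(1+\int_0^\infty ve^{-2v}dv\Big)<\delta .
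$$
∎

### 4.3 Proof of Theorem 4

Fix $t$ and $\mathbf w$, and write $r_s=f_s(\mathbf w_s)-f_s(\mathbf w)\le1$. Let $k_1=\max\{1,\lceil\log_4t\rceil\}$. Then $k_1\le K$ and $\sqrt t\le2^{k_1}\le2\sqrt t$.

**Dyadic weights.** Let $1\le k_0\le k_1$ and $1\le t'\le t$. Suppose that $\theta_1\le\dots\le\theta_{t'}$ take values in the grid $\{0,\eta_{k_1},\eta_{k_1-1},\dots,\eta_{k_0}\}$. We claim that

$$
\sum_{s\le t'}\theta_sr_s\le18(k_1-k_0)+20+7\sum_{s\le t'}\theta_s^2. \tag{13}
$$

Choose $0\le\tau_{k_1+1}\le\dots\le\tau_{k_0}=t'$ so that $\theta_s=\eta_k$ exactly for $s\in I_k=(\tau_{k+1},\tau_k]$. Some of these intervals may be empty. Theorem 1 at level $k$ and (5) give

$$
\sum_{s\in I_k}\theta_sr_s\le y^k_{\tau_k}-y^k_{\tau_{k+1}}+14+\sum_{s\in I_k}\Big(6\theta_s^2+\frac{\theta_s}{\sqrt s}\Big).
$$

By (6), the $y$ terms telescope up to a constant per level:

$$
\sum_{k=k_0}^{k_1}\big(y^k_{\tau_k}-y^k_{\tau_{k+1}}\big)=y^{k_0}_{t'}-y^{k_1}_{\tau_{k_1+1}}+\sum_{k=k_0}^{k_1-1}\big(y^{k+1}_{\tau_{k+1}}-y^k_{\tau_{k+1}}\big)\le5+4(k_1-k_0).
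$$

Since $\theta_s$ is nondecreasing, Chebyshev's sum inequality and Cauchy–Schwarz give

$$
\sum_{s\le t'}\frac{\theta_s}{\sqrt s}\le\frac2{\sqrt{t'}}\sum_{s\le t'}\theta_s\le2\|\theta\|_2\le1+\|\theta\|_2^2 .
$$

Adding these bounds proves (13).

**General weights.** Put

$$
A=\sigma_t(\beta)\in[1,\sqrt t],\qquad L=\ln\frac{et}{A^2}\ge1,\qquad\gamma=\frac{\sqrt L}A,\qquad a_s=\gamma\beta_{t-s}.
$$

Then $a_s$ is nondecreasing, $a_s\le\gamma$ and $\sum_sa_s^2=L$. Let $t'$ be the number of rounds with $a_s\le1/2$. For $s>t'$ we have $a_sr_s\le a_s\le2a_s^2$.

Let $k_0$ be the largest $k\in[k_1]$ with $\eta_k\ge\min\{\gamma,1/2\}$. Then $a_s\le\eta_{k_0}$ for $s\le t'$. Maximality of $k_0$, together with $\eta_{k_1}\le1/\sqrt t\le\gamma$, implies $\eta_{k_0}\le2\gamma$. Consequently

$$
2^{k_1-k_0}\le4\gamma\sqrt t=4\sqrt{Le^{L-1}}\le4e^{L-1},\qquad\text{so}\qquad k_1-k_0\le2L .
$$

We round $a_1,\dots,a_{t'}$ to the grid using a single uniform variable $\chi\in(0,1)$. If $a_s$ lies between consecutive grid points $g<g'$, set $\theta_s=g'$ when $a_s>g+\chi(g'-g)$, and $\theta_s=g$ otherwise.

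Every outcome is a nondecreasing sequence, and $\mathbb E\theta_s=a_s$. Either $g'=2g\le2a_s$ or $g'=\eta_{k_1}$, so $\mathbb E\theta_s^2\le g'a_s\le2a_s^2+1/t$. Taking expectations in (13) and adding the rounds after $t'$, we obtain

$$
\sum_{s\le t}a_sr_s\le36L+20+14L+7\le77L .
$$

Divide by $\gamma$ and maximize over $\mathbf w$. ∎

### 4.4 Proof of Theorem 5

We show that a consistent learner inherits the fluctuations of a discounted random walk.

Choose $\mathbf w^0,\mathbf w^1\in\mathcal W$ at distance $1$, and put $\pi(\mathbf w)=\langle\mathbf w-\mathbf w^0,\mathbf w^1-\mathbf w^0\rangle$. The diameter bound gives $\pi(\mathbf w)\le1$ and $1-\pi(\mathbf w)\le1$. Thus $\pi_t:=\pi(\mathbf w_t)\in[0,1]$.

Let $\xi_t\in\{-1,1\}$ be independent with mean $-\mu$, where $\mu\in(0,1)$. Set $\zeta_t=\xi_t+\mu$ and $f_t(\mathbf w)=-\xi_t\pi(\mathbf w)$. The expected regret against $\mathbf w^0$ in round $t$ is $\mu\,\mathbb E\pi_t$. Since $\lambda_0^{T-t}\ge1/e$, consistency implies $\sum_t\mathbb E\pi_t\le eB\sqrt T/\mu$.

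For a fixed summable discount sequence $\beta$, define

$$
X_t(\beta)=\sum_{s\le t}\beta_{t-s}\zeta_s,\qquad E_t(\beta)=\sum_{s\le t}\beta_{t-s}\pi_s\zeta_s .
$$

The regret against $\mathbf w^1$, which is at most $R_t(\beta)$, satisfies

$$
R_t^1(\beta):=\sum_{s\le t}\beta_{t-s}(1-\pi_s)\xi_s\ge X_t(\beta)-E_t(\beta)-\mu\|\beta\|_1. \tag{14}
$$

The terms of $E_t(\beta)$ are martingale differences, and $\pi_s^2\le\pi_s$. Hence

$$
\sum_{t\le T}\mathbb E\,E_t(\beta)^2\le\|\beta\|_2^2\,\frac{eB\sqrt T}\mu. \tag{15}
$$

We also need a moderate deviation estimate.

**Lemma 3.** *Let $a_i\in[0,1]$ be finitely many weights, and put $v=(\sum_ia_i^2)^{1/2}$. If $x\ge6$, $x^3\le v^2$ and $\mu\le1/v$, then*
$$
\Pr\Big[\sum_ia_i\zeta_i\ge(x-6)v\Big]\ge1000\,e^{-x^2/2}.
$$

**Part (a).** Take $\beta_i=\lambda^i$, $\sigma=\sigma_\lambda$ and $\mu=1/\sigma$. The hypotheses give $\sigma^2\ge2x^3$ and $B\sigma/\sqrt T\le e^{-x^2/2}$. Also $\mu\|\beta\|_1=n_\lambda/\sigma\le2\sigma$.

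For $t\ge T/2$ we have

$$
\lambda^{2t}\le e^{-t/\sigma^2}\le\sigma^2/t\le2e^{-x^2}\le1/x .
$$

So $v=\sigma_t(\beta)=\sigma\sqrt{1-\lambda^{2t}}$ satisfies $\sigma(1-1/x)\le v\le\sigma$ and $v^2\ge x^3$. By Lemma 3, the expected number of rounds with $X_t(\beta)\ge(x-7)\sigma$ is at least $500\,Te^{-x^2/2}$.

By (15) and Markov's inequality, the expected number of rounds with $E_t(\beta)>\sigma$ is at most $eB\sigma\sqrt T\le eTe^{-x^2/2}$. By (14), the expected number of rounds with $R_t(\lambda)\ge(x-10)\sigma$ therefore exceeds $Te^{-x^2/2}$. Some realization of the losses attains at least this expectation.

**Part (b).** Take $\mu=T^{-1/4}$, and draw $t$ uniformly from $[T]$, independently of the losses. By averaging, it suffices to prove each of the two inequalities with probability $1-o(1)$. We may ignore the event $t<\sqrt T$.

Consider any fixed family of $O(\ln T)$ discount sequences with $\|\beta\|_1\le T^{1/8}$. By (15), each of them has $E_t(\beta)>T^{-1/32}\|\beta\|_2$ with probability at most $eT^{-1/16}$. By (14) and a union bound, with probability $1-o(1)$,

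$$
R_t^1(\beta)\ge X_t(\beta)-2T^{-1/32}\|\beta\|_2\qquad\text{for all }\beta\text{ in the family.} \tag{16}
$$

*Constant factors.* Let $h=\lceil\ln^2T\rceil$ and $m=\lfloor\ln T/(16\ln h)\rfloor$. For $i\in[m]$, let $\lambda_i=1-h^{-2i}$ and $\sigma_i=\sigma_{\lambda_i}$. Since $h^{2m}\le T^{1/8}$, (16) applies to these factors.

Split $X_t(\lambda_i)$ into a main part, formed by the ages $t-s\in[h^{2i-1},h^{2i+1})$, and a remainder. For large $T$ all these ages are below $\sqrt T$. The age ranges are disjoint, so the main parts are independent.

Let $v_i^2$ be the sum of the squared weights in the $i$th main part. Then

$$
\sigma_i^2-v_i^2\le h^{2i-1}+\sigma_i^2e^{-2h}\le3\sigma_i^2/h .
$$

By Chebyshev's inequality, with probability at least $1-3m/h=1-o(1)$, the $i$th remainder is at least $-\sigma_i$ for every $i$.

Put $x=\sqrt{2\ln\ln T}-1$. For large $T$, Lemma 3 applies to every main part. Since $m$ has order $\ln T/\ln\ln T$,

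$$
me^{-x^2/2}=\frac m{\ln T}\,e^{\sqrt{2\ln\ln T}-1/2}\to\infty .
$$

By independence, with probability $1-o(1)$ some main part is at least $(x-6)v_i=(x-6-o(1))\sigma_i$. For this $i$, (16) gives $R_t(\lambda_i)\ge(x-7-o(1))\sigma_i$. This proves the first inequality.

*General sequences.* Now let $m=\lfloor\frac18\log_4T\rfloor$. For $i\in[m]$, let $W_i$ be the indicator sequence of the ages below $4^i$. Put

$$
x_i=2^{-i}X_t(W_i),\qquad F=\sum_{i\le m}(x_i)_+ .
$$

We have $\mathbb Ex_i=0$, $\mathbb Ex_i^2=1-\mu^2$ and $\mathbb Ex_i^4\le3(1+\mu)^4$. By Hölder's inequality,

$$
\mathbb E(x_i)_+=\frac12\mathbb E|x_i|\ge\frac{(\mathbb Ex_i^2)^{3/2}}{2(\mathbb Ex_i^4)^{1/2}}\ge\frac1{2\sqrt3}-o(1).
$$

The sequence $\bar\beta=\sum_i2^{-i}W_i$ satisfies $\|\bar\beta\|_2^2=\sum_{i,i'}2^{-|i-i'|}\le3m$. Changing the sign of age $a$ changes $F$ by at most $2\bar\beta_a$, so the Efron–Stein inequality gives $\operatorname{Var}F\le3m$. Hence $F\ge0.28\,m$ with probability $1-o(1)$.

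Take $\beta'=\sum_{i:\,x_i>0}2^{-i}W_i$. This sequence is nonincreasing, and $\|\beta'\|_2\le\sqrt{3m}$. Apply (16) to the family $(W_i)$. Since $R_t^1$ is linear in the weights, with probability $1-o(1)$,

$$
R_t^1(\beta')\ge F-o(m)\ge\frac m4\ge\|\beta'\|_2\sqrt{\frac m{48}}\ge\frac{\|\beta'\|_2\sqrt{\ln T}}{24}.
$$

The discount sequence $\beta=\beta'/\beta'_0$ then satisfies the second inequality. ∎

### 4.5 Proof of Lemma 1

Every guard of level $k$ satisfies

$$
\rho\ge\tfrac34,\qquad\tfrac124^k\le\sigma^2\le4^{k+1},\qquad c=(j-1)\varepsilon,\qquad\rho^2+c=1-\varepsilon .
$$

Also $U(z)=U(0)e^{cz^2/2}$. Since $(1-1/j)(j+4)^2\ge j^2+7j$, we have $U(0)\le e^{-(j^2+7j)/2}$.

Put $\nu=e^{-j^2/2-3j}$ and

$$
\bar U(z)=\frac{U(\rho z+1)+U(\rho z-1)}2=U(0)e^{c(\rho^2z^2+1)/2}\cosh(c\rho z).
$$

Then $\Delta(z)=\bar U(z)\tanh(c\rho z)$. From $\cosh a\le e^{a^2/2}$ and $\rho^2(1+c)\le1-\varepsilon$, we get

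$$
\bar U(z)\le U(0)e^{c/2}e^{(1-\varepsilon)cz^2/2}=U(z)^{1-\varepsilon}\big(U(0)e^{(j-1)/2}\big)^\varepsilon\le U(z)^{1-\varepsilon}\nu^\varepsilon. \tag{17}
$$

Because $U$ is convex and minimized at zero,

$$
U(z_t)\le U(\rho z_{t-1}+\tilde b_t^k)\le\bar U(z_{t-1})+\tilde b_t^k\Delta(z_{t-1}). \tag{18}
$$

**Boundedness.** Let $Y_t=\sum_{\mathcal G_k}q_tU(z_t)$. We prove $q_t\le e$ and $Y_t\le e$ by induction on $t$. For $0\le z\le5\sigma$,

$$
U(z)\le e^{-\frac38((j+4)^2-25)}\le e^{-3j},\qquad\text{and}\qquad\sum_{j\ge4}3je^{-3j}<10^{-3}. \tag{19}
$$

This settles $t=0$. For $t\ge1$, (2) gives $q_t\le\max\{q_{t-1},Y_{t-1}\}\le e$. To bound $Y_t$ we distinguish two cases.

If $P_t^k>1$, then $\tilde b_t^k\le0$, so $z_t\le\rho z_{t-1}$. Since $\rho^2\le1-\varepsilon$,

$$
U(z_t)\le U(z_{t-1})\big(U(z_{t-1})/U(0)\big)^{-\varepsilon}\le U(z_{t-1})\max\{1,U(z_{t-1})\}^{-\varepsilon}.
$$

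With (2), this gives $Y_t\le Y_{t-1}$.

If $P_t^k\le1$, split the guards into two groups. Those with $z_{t-1}<4\sigma$ have $z_t\le5\sigma$. By (19), they contribute at most $10^{-3}e$ to $Y_t$. The others have $c\rho z_{t-1}\ge9/(4\sigma)\ge2^{-k}$. For them, (18) and $\coth a\le1+1/a$ give

$$
U(z_t)\le\Delta(z_{t-1})\big(1+\coth(c\rho z_{t-1})\big)\le(2+2^k)\Delta(z_{t-1})\le2^{k+1}\Delta(z_{t-1}).
$$

They contribute at most $2P_t^k\le2$. Thus $Y_t\le2+10^{-3}e\le e$, which completes the induction.

Since $\sum_{j\ge4}3je^{-j}<0.4$, we conclude that $S_t^k\le1.4e\cdot2^k\le4\cdot2^k$.

**Increments.** Abbreviate $U=U(z_{t-1})$ and $\bar U=\bar U(z_{t-1})$. We claim that

$$
\max\{1,U\}^{\varepsilon/2}\big(e^{-j}+\bar U\big)\le e^{-j}+U+\varepsilon\nu. \tag{20}
$$

If $U\le1$, this follows from (17) and the weighted AM–GM inequality. If $U>1$, it follows from $\bar U\le U^{1-\varepsilon}$ and $(U^{\varepsilon/2}-1)(U^{1-\varepsilon/2}-e^{-j})\ge0$.

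Since $\varepsilon\nu=\alpha e^{-j}$, we have $e^{-\alpha}(e^{-j}+U+\varepsilon\nu)\le e^{-j}+U$. Combining this with (2), (18) and (20) gives

$$
q_t\big(e^{-j}+U(z_t)\big)\le q_{t-1}\big(e^{-j}+U(z_{t-1})\big)+\tilde b_t^kq_t\Delta(z_{t-1})+e\,\varepsilon\nu\,\mathbb I[t\le4^ke^{j^2}].
$$

Multiply by $2^k$ and sum over the guards. There are $3j$ guards of height $j$, each with $\varepsilon\le2/(j4^k)$. So (3) holds with

$$
\kappa_t^k=6e\sum_{j\ge4}e^{-3j}\,\frac{\mathbb I\big[2^ke^{j^2/2}\ge\sqrt t\,\big]}{2^ke^{j^2/2}} .
$$

For each $j$, the fractions form a geometric series in $k$ with sum at most $2/\sqrt t$. Hence $\sum_k\kappa_t^k\le12e\sum_{j\ge4}e^{-3j}/\sqrt t\le1/\sqrt t$. ∎

### 4.6 Proof of Lemma 2

We drop the index $k$ and write $\eta=\eta_k\le1/2$. Let $\hat M=M_{t-1}\max\{1,\hat p\}$. The update can be written as $N_t=(1-2\eta^2)(\hat M-\frac18M_{t-1}^{k+1})$, or equivalently

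$$
M_t=(1-2\eta^2)\hat M+H_t,\qquad H_t=\tfrac18\big(M_t^{k+1}-(1-2\eta^2)M_{t-1}^{k+1}\big). \tag{21}
$$

Every level $l$ has $N_t^l\ge(1-2\eta_l^2)N_{t-1}^l>0$, and $\eta_l\le\eta$ for $l>k$. Since $M_t^{k+1}=\sum_{l>k}8^{k+1-l}N_t^l$, it follows that $H_t\ge0$.

**Boundedness.** If $\hat p\le1$, then $N_t\le N_{t-1}$. If $\hat p>1$, then $\tilde b_t>0$, so $M_{t-1}p_{t-1}\le P_t\le1$. In this case we also have $p_{t-1}>1/2$, so $\hat p\le2p_{t-1}$ and $N_t\le\hat M\le2$.

Hence $N_t\le2$ always, and $M_t\le2\sum_{i\ge0}8^{-i}=16/7$. Together with $M_t\ge M_t^{k+1}/8$, this gives the stated range of $V_t$.

**Proof of (4).** Checking the cases $\hat p<0$, $\hat p\in[0,1]$ and $\hat p>1$ shows that

$$
\hat M(1+p_t^2)\le M_{t-1}(1+\hat p^2)\le M_{t-1}\big(1+p_{t-1}^2+2\eta p_{t-1}\tilde b_t+\eta^2\big).
$$

Now use (21), together with $\hat M(1+p_t^2)\ge M_{t-1}$ and $1+p_t^2\le2$, to obtain

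$$
M_t(1+p_t^2)\le M_{t-1}(1+p_{t-1}^2)+2\eta M_{t-1}p_{t-1}\tilde b_t-\eta^2M_{t-1}+\tfrac14\big(M_t^{k+1}-M_{t-1}^{k+1}\big)+\tfrac12\eta^2M_{t-1}^{k+1}.
$$

Dividing by $2\eta$ gives (4), because $\eta/4=\eta_{k+1}/2$.

**Proof of (5) and (6).** For $\eta\le1/2$ we have $\ln(1-2\eta^2)\ge-3\eta^2$. We also have

$$
\ln\max\{1,\hat p\}+p_t\ge\hat p-\eta^2/2 .
$$

Indeed, $p_t\ge\hat p$ when $\hat p\le1$, and $\ln\hat p\ge(\hat p-1)-(\hat p-1)^2/2$ when $1<\hat p\le1+\eta$. These two facts and $M_t\ge(1-2\eta^2)\hat M$ give (5).

Finally, $y_t\ge\ln N_t\ge-3\eta^2t$ and $y_t\le\ln\frac{16}7+1\le2$. The inequality $M_t^{k+1}\le8M_t^k$ gives $y_t^{k+1}\le y_t^k+\ln8+1\le y_t^k+4$. ∎

### 4.7 Proof of Lemma 3

We use the classical change-of-measure argument. Put $y=x-4\ge2$ and $\theta=y/v$. The hypotheses imply $\mu\le\theta\le1/2$ and $y\theta^2\le1$.

Let $\mathbb Q$ be the law under which the signs $\xi_i$ are independent with means $m_i=-\mu+\theta a_i\in[-\theta,\theta]$. Under $\mathbb Q$, the sum $X=\sum_ia_i\zeta_i$ has mean $yv$ and variance at most $v^2$. The log-likelihood ratio is

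$$
\ell=\sum_i\ln\frac{1+m_i\xi_i}{1-\mu\xi_i}.
$$

The relative entropy between two signs has second derivative $1/(1-m^2)$ in the first mean $m$. By Taylor's theorem,

$$
\mathbb E_{\mathbb Q}\ell\le\frac{y^2}{2(1-\theta^2)}\le\frac{y^2}2+\frac23y .
$$

The $i$th term of $\ell$ is affine in $\xi_i$, with slope $\operatorname{artanh}(m_i)-\operatorname{artanh}(-\mu)\in[0,\frac43\theta a_i]$. So the standard deviation of $\ell$ under $\mathbb Q$ is at most $4y/3$.

By Chebyshev's inequality, the event $\{X\ge(y-2)v,\ \ell\le y^2/2+10y/3\}$ has $\mathbb Q$-probability at least $1/2$. Its probability under the original law is therefore at least

$$
\tfrac12e^{-y^2/2-10y/3}\ge\tfrac12e^8e^{-x^2/2}\ge1000\,e^{-x^2/2}.
$$
∎

## 5 Conclusion

For windows $n_\lambda\ge4\ln^{3/2}T$, we have determined the upper quantiles of the discounted regret under an unknown discount factor, including its maximum over rounds. The upper and lower bounds differ by a constant multiple of the regret for a known factor. The same algorithm pays only an iterated logarithm to cover all constant factors in a typical round, and it covers all time-varying factors in every round at the optimal cost $\Theta(\sqrt{\log T})$. We have not determined the leading constant for time-varying factors or for very short windows.
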